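\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\asin}{asin}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Proof for Perceptrons\\ in Product Space Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of Euclidean, spherical, and hyperbolic spaces are used to represent data with both cyclic and hierarchical structure. Tabaghi, Pan, Chien, Peng, and Milenkovi\'c introduced a perceptron for these spaces and proved that it makes $O(1/\varepsilon^2)$ updates on data with margin $\varepsilon$, under a bound on the hyperbolic weight vector. Their proof represents an indefinite kernel by an operator on an infinite-dimensional feature space. We give a short, self-contained proof with the same constant. After multiplication by the imaginary unit, the hyperbolic weight vector can be treated as one more argument of the positive semidefinite arcsine kernel. The theorem then follows by adding three nonnegative quadratic forms. We also give a short proof of the same authors' lower bound $d+1$ on the Vapnik--Chervonenkis dimension of linear classifiers in a $d$-dimensional product.
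\end{abstract}

\section{Introduction}
The geometry in which a dataset is embedded determines which of its features are represented well. Hierarchies fit into \emph{hyperbolic spaces} \citep{nickel}, cycles fit into \emph{spherical spaces}, and data containing both can be placed in a \emph{product space form}, that is, a product of spaces of constant curvature \citep{gu}.

Linear classifiers for such products were developed by \citet{tabaghi}. Their main result is a convergence theorem for a product space form perceptron, and its difficulty lies in the hyperbolic factor. The algorithm builds its hypothesis from arcsines of dot products, while the separator that is assumed to exist contains the inverse hyperbolic sine of a Lorentzian product. The latter is an indefinite kernel. To connect the two, the original proof uses the feature maps of \citet{steinwart01}, constructs an indefinite isometry of the feature space, and analyzes a lifted iteration in a direct sum of Hilbert spaces. We know of no other proof.

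We show that these constructions can be dropped. Since $\asin(it)=i\asinh(t)$, the hyperbolic term of the separator is, up to a factor $i$, a spherical term with an imaginary weight vector. The arcsine kernel is positive semidefinite on the complex unit ball for the same one-line reason as on the real ball. One inequality therefore handles both curved factors, and it applies directly to the numbers that the algorithm computes. The proof uses no cited result.

Section~\ref{sec:forms} recalls the classifiers in a single space form. Section~\ref{sec:products} passes to products, states the lower bound on the Vapnik--Chervonenkis (VC) dimension, and gives the entire convergence proof in Section~\ref{sec:perceptron}. The VC bound is independent of the convergence theorem and is proved in the Appendix.

\section{Linear Classifiers in Space Forms}\label{sec:forms}
For real or complex vectors, write $\langle u,v\rangle=\sum_r u_r\overline{v_r}$ and $\norm{u}^2=\langle u,u\rangle$. Coordinates in $\R^{d+1}$ are numbered $0,\dots,d$. The Lorentzian product on $\R^{d+1}$ is
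\[
[u,v]=\langle Hu,v\rangle,\qquad H=\mathrm{diag}(-1,1,\dots,1).
\]
Note that $\norm{Hu}=\norm{u}$. The $d$-dimensional space forms of curvature $0$, $C_\bS>0$, and $C_\bH<0$ are $\bE^d=\R^d$,
\[
\bS^d=\{x\in\R^{d+1}:\norm{x}^2=C_\bS^{-1}\},\qquad
\bH^d=\{x\in\R^{d+1}:[x,x]=C_\bH^{-1},\ x_0>0\}.
\]
The classifiers in the next two definitions are those of \citet{tabaghi}.

\begin{definition}
The \emph{score} of a point $x$ under a real weight vector $w$ is
\[
h(w,x)=\langle w,x\rangle\ \text{ in }\bE^d,\qquad
h(w,x)=\asin\langle w,x\rangle\ \text{ in }\bS^d,\qquad
h(w,x)=\asinh[w,x]\ \text{ in }\bH^d,
\]
where $\norm{w}^2\le C_\bS$ in the spherical case. We call $w$ \emph{normalized} if $\norm{w}=1$, $\norm{w}^2=C_\bS$, or $[w,w]=-C_\bH$, respectively.
\end{definition}

\section{Linear Classifiers in Products of Space Forms}\label{sec:products}
A classifier in a product adds up the scores of the components.

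\begin{definition}
Let $\cM=\cM_1\times\dots\times\cM_s$ be a product of space forms with scores $h_1,\dots,h_s$, and fix $\alpha_1,\dots,\alpha_s>0$. A \emph{linear classifier} on $\cM$ is a function $\sgn f$, where
\[
f(x)=b+\sum_{r=1}^{s}\alpha_r h_r(w_r,x_r),\qquad b\in\R.
\]
\end{definition}

\subsection{A Lower Bound on the VC Dimension}
The following result of \citet[Section~4.1]{tabaghi} measures the expressive power of these classifiers. Appendix~\ref{app:vc} proves it by writing down the weight vectors explicitly.

\begin{theorem}\label{thm:vc}
Linear classifiers on $\cM$ with normalized weight vectors shatter a set of $\dim(\cM)+1$ points.
\end{theorem}

\subsection{Convergence of the Product Space Form Perceptron}\label{sec:perceptron}
Let $\cM=\bE^{d_\bE}\times\bS^{d_\bS}\times\bH^{d_\bH}$. After absorbing $\alpha_\bE$ into $w_\bE$, we have
\[
f(x)=b+\langle w_\bE,x_\bE\rangle+\alpha_\bS\asin\langle w_\bS,x_\bS\rangle+\alpha_\bH\asinh[w_\bH,x_\bH].
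\]
Let $\mathcal{X}\subset\cM\times\{-1,1\}$ be a finite training set whose points satisfy $\norm{x_\bE}\le R_\bE$ and $\norm{x_\bH}\le R$. Every compact subset of $\cM$ admits such bounds. We say that $f$ \emph{separates $\mathcal{X}$ with margin} $\varepsilon>0$ if $yf(x)\ge\varepsilon$ for all $(x,y)\in\mathcal{X}$. The perceptron of \citet{tabaghi}, recalled in Algorithm~\ref{alg}, uses the kernel
\[
K(x,x')=1+\langle x_\bE,x'_\bE\rangle+\alpha_\bS\asin\big(C_\bS\langle x_\bS,x'_\bS\rangle\big)+\alpha_\bH\asin\big(R^{-2}\langle x_\bH,x'_\bH\rangle\big).
\]
They take $R$ to be the largest value of $\norm{x_\bH}$ in the training set; we allow any upper bound.

\begin{algorithm}[ht]
\caption{The product space form perceptron}\label{alg}
\begin{algorithmic}
\STATE Set $g_0=0$ and $k=0$.
\REPEAT
\FOR{$(x,y)\in\mathcal{X}$}
\IF{$\sgn g_k(x)\ne y$}
\STATE $g_{k+1}\leftarrow g_k+yK(\cdot,x)$; \ $k\leftarrow k+1$
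\ENDIF
\ENDFOR
\UNTIL{a full pass makes no update}
\end{algorithmic}
\end{algorithm}

We need the arcsine at complex arguments. Integrating the binomial series of $(1-\zeta^2)^{-1/2}$ gives
\[
\asin\zeta=\sum_{m\ge0}a_m\zeta^{2m+1},\qquad a_m=\frac{1}{4^m(2m+1)}\binom{2m}{m}>0.
\]
Letting $\zeta\uparrow1$ shows that $\sum_m a_m=\pi/2$, so the series defines a continuous function on the closed unit disk. It satisfies
\begin{equation}\label{eq:rotation}
\asin(it)=i\asinh(t),\qquad -1\le t\le1,
\end{equation}
since both sides vanish at $0$ and have derivative $i(1+t^2)^{-1/2}$ on $(-1,1)$.

\begin{lemma}\label{lem}
If $z_0,\dots,z_k\in\bC^d$ have norm at most $1$ and $c_0,\dots,c_k\in\bC$, then
\[
\sum_{j,l=0}^{k}c_j\overline{c_l}\,\asin\langle z_j,z_l\rangle\ge0.
\]
\end{lemma}
\begin{proof}
Since $\langle z,z'\rangle^n=\langle z^{\otimes n},z'^{\otimes n}\rangle$, the sum equals $\sum_{m}a_m\big\lVert\sum_{j}c_jz_j^{\otimes(2m+1)}\big\rVert^2$.
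\end{proof}

We can now prove the convergence theorem of \citet[Section~4.2]{tabaghi}.

\begin{theorem}\label{thm:main}
Suppose that $f$ separates $\mathcal{X}$ with margin $\varepsilon$, where $\norm{w_\bS}^2\le C_\bS$ and $\norm{w_\bH}\le1/R$. Then Algorithm~\ref{alg} stops, with every training point classified correctly, after at most $BW/\varepsilon^2$ updates, where
\begin{align*}
B&=1+R_\bE^2+\tfrac{\pi}{2}(\alpha_\bS+\alpha_\bH),\\
W&=b^2+\norm{w_\bE}^2+\alpha_\bS\asin\big(\norm{w_\bS}^2/C_\bS\big)+\alpha_\bH\asin\big(R^2\norm{w_\bH}^2\big).
\end{align*}
\end{theorem}

\begin{proof}
Let $(x^1,y_1),\dots,(x^k,y_k)$ be the examples that cause the first $k$ updates, listed with repetitions. All sums below run over $1,\dots,k$. The $j$-th update occurs only if $y_jg_{j-1}(x^j)\le0$, so
\begin{equation}\label{eq:mistakes}
\sum_{j,l}y_jy_lK(x^j,x^l)=\sum_j\big(K(x^j,x^j)+2y_jg_{j-1}(x^j)\big)\le kB.
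\end{equation}
Put $\lambda=B/\varepsilon$. Apply Lemma~\ref{lem} twice, with $c_j=y_j$ for $j\ge1$ and
\begin{alignat*}{3}
c_0&=-\lambda,\qquad & z_0&=w_\bS/\sqrt{C_\bS},\qquad & z_j&=\sqrt{C_\bS}\,x^j_\bS;\\
c_0&=i\lambda, & z_0&=iRHw_\bH, & z_j&=x^j_\bH/R.
\end{alignat*}
All these vectors have norm at most $1$. In the second case, \eqref{eq:rotation} shows that the $(0,j)$ term, and hence its conjugate $(j,0)$ term, equals
\[
i\lambda y_j\asin\big(i[w_\bH,x^j_\bH]\big)=-\lambda y_j\asinh[w_\bH,x^j_\bH].
\]
This gives the second and third inequalities below. The first is the expansion of the square $\lVert\sum_jy_j(1,x^j_\bE)-\lambda(b,w_\bE)\rVert^2$.
\begin{align*}
0&\le\lambda^2\big(b^2+\norm{w_\bE}^2\big)-2\lambda\sum_jy_j\big(b+\langle w_\bE,x^j_\bE\rangle\big)+\sum_{j,l}y_jy_l\big(1+\langle x^j_\bE,x^l_\bE\rangle\big),\\
0&\le\lambda^2\asin\big(\norm{w_\bS}^2/C_\bS\big)-2\lambda\sum_jy_j\asin\langle w_\bS,x^j_\bS\rangle+\sum_{j,l}y_jy_l\asin\big(C_\bS\langle x^j_\bS,x^l_\bS\rangle\big),\\
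0&\le\lambda^2\asin\big(R^2\norm{w_\bH}^2\big)-2\lambda\sum_jy_j\asinh[w_\bH,x^j_\bH]+\sum_{j,l}y_jy_l\asin\big(R^{-2}\langle x^j_\bH,x^l_\bH\rangle\big).
\end{align*}
Add them with weights $1,\alpha_\bS,\alpha_\bH$, and use the margin and \eqref{eq:mistakes}:
\[
0\le\lambda^2W-2\lambda\sum_jy_jf(x^j)+\sum_{j,l}y_jy_lK(x^j,x^l)
\le\lambda^2W-2\lambda k\varepsilon+kB
=B\Big(\frac{BW}{\varepsilon^2}-k\Big).
\]
Thus $k\le BW/\varepsilon^2$. Some pass therefore makes no update, and in that pass every point is classified correctly.
\end{proof}

\noindent{\bf Remark.}
The bound $BW/\varepsilon^2$ is exactly the one in \citet[Appendix~B]{tabaghi}, where $W$ appears as the squared norm of a feature vector. The hypothesis $\norm{w_\bH}\le1/R$ is also theirs. Their margin condition includes the equalities $\norm{w_\bE}=\alpha_\bE$, $\norm{w_\bS}^2=C_\bS$, and $[w_\bH,w_\bH]=-C_\bH$, which they relax for the analysis. We have not used these equalities, so Theorem~\ref{thm:main} covers both the normalized and the relaxed statement. The proof also applies to any order of the examples and to any number of factors. Each factor contributes one inequality and one summand to each of $B$ and $W$.

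\medskip
\noindent{\bf Related work.}
Margin-based classification in a single hyperbolic space is studied by \citet{cho}, \citet{weber}, and \citet{chien}. The closest argument to ours is the original one of \citet{tabaghi}, with which we share two classical ingredients. The first is \eqref{eq:mistakes}, the estimate of \citet{novikoff} in the kernel form that goes back to \citet{aizerman}; see \citet{mohri} for a survey. The second is that a power series with nonnegative coefficients preserves positive semidefiniteness \citep{schur,schoenberg}, of which Lemma~\ref{lem} is an instance.

The proofs differ in how they treat the alternating Taylor coefficients of $\asinh$. Tabaghi et al.\ store the signs in an operator on the feature space. Related coefficient-by-coefficient constructions appear in the bound of \citet{krivine} on Grothendieck's constant and in the learning algorithm of \citet{sss}. In our proof the imaginary weight vector supplies the signs, so the indefinite kernel needs no representation of its own and the algorithm need not be lifted. Studying a real kernel through its complex extension is itself an established idea, used for Gaussian kernels by \citet{shs}. What we add is its application to the hyperbolic score.

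\appendix
\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}
As in \citet[Appendix~A]{tabaghi}, we take a base point and change one component at a time. They label the base point by perturbing all the parameters and expanding to first order. It is enough to choose the bias.

Let $\cM_r$ have dimension $d_r$ and curvature $C_r$, and let $e_j$ denote the standard basis vectors. Define points $o_r$ and $p_{r,j}$ of $\cM_r$, for $1\le j\le d_r$, by
\[
(o_r,\ p_{r,j})=
\begin{cases}
(0,\ e_j) & \text{if } C_r=0,\\
C_r^{-1/2}\,(e_0,\ e_j) & \text{if } C_r>0,\\
|C_r|^{-1/2}\,(e_0,\ \sqrt2\,e_0+e_j) & \text{if } C_r<0.
\end{cases}
\]
Let $o=(o_1,\dots,o_s)$, and let $x^{r,j}$ be $o$ with its $r$-th component replaced by $p_{r,j}$. Together these are $\dim(\cM)+1$ points.

Given labels $y_0$ for $o$ and $y_{r,j}$ for $x^{r,j}$, let $w_r$ be the normalized positive multiple of $\sum_{j=1}^{d_r}y_{r,j}e_j$. This multiple exists in the hyperbolic case too, because the sum has no $e_0$ component. Then $h_r(w_r,o_r)=0$, and $h_r(w_r,p_{r,j})$ is nonzero with sign $y_{r,j}$. Hence
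\[
f(o)=b,\qquad f(x^{r,j})=b+\alpha_rh_r(w_r,p_{r,j}),
\]
and any sufficiently small nonzero $b$ with sign $y_0$ produces the given labels. \qed

\end{document}
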